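# Safe Language Generation is Strictly Harder than Identification, Even Without Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe generator sees examples of a true language $K$ and a harmful language $H$. It must eventually produce unseen strings of $K\setminus H$, or abstain if this set is finite. Anastasopoulos, Ateniese and Kornaropoulos used the abstentions to show that this task is at least as hard as language identification in the limit.

We determine its exact difficulty. Safe generation is equivalent to identification of collections that are themselves described only in the limit. It is therefore strictly harder than identification, by one Turing jump. An oracle $Y$ solves all solvable computable instances exactly when $\emptyset'''\le_T Y'$, whereas the threshold for identification is $\emptyset''\le_T Y'$. Solvability is $\Pi^0_5$-complete, whereas identifiability is $\Pi^0_4$-complete. All of these results persist when the learner is promised that $K\setminus H$ is infinite and never has to abstain.

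## 1 Introduction

A deployed language model learns what it can say from one source of data and what it must avoid from another. Neither source is ever complete, and a string that appears in the training corpus may be flagged as harmful much later.

Anastasopoulos, Ateniese and Kornaropoulos (2026), henceforth AAK, model this situation as *safe generation in the limit*. Their main theorem turns a safe generator for a suitably padded collection into an identifier for the original collection. The December 2026 revision of their paper adds that safe generation is solvable exactly when one can learn, in the limit, whether $K\setminus H$ is finite.

Two questions remain. Does the reduction have a converse? And, since the reduction looks only at the generator's abstentions, does the difficulty disappear when the learner is told that $K\setminus H$ is infinite? We answer both negatively.

**Our Contributions.** We study AAK's problem $\mathcal{SG}$ and its promised version $\mathcal{SG}^+$, in which nothing is required when $K\setminus H$ is finite.

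1. We characterize $\mathcal{SG}^+$ by a tell-tale condition and show that it can be impossible (§4). The same argument covers $\mathcal{SG}$.
2. Our main theorem (§5) reduces identification to either problem, even if the reduction must build its instance from a description of the collection that is correct only in the limit. In this form the reduction has a converse.
3. We show that AAK's reduction has no converse, and we measure the gap exactly (§6). The gap already appears for regular true languages and context-free harmful languages.

| Problem | Oracles $Y$ that solve every solvable computable instance | Deciding solvability |
|---|---|---|
| Generation (Kleinberg and Mullainathan, 2024) | all | trivial |
| Identification | $\emptyset''\le_T Y'$ | $\Pi^0_4$-complete |
| **Safe generation** | $\emptyset'''\le_T Y'$ | $\Pi^0_5$-complete |
| **Safe generation without abstention** | $\emptyset'''\le_T Y'$ | $\Pi^0_5$-complete |

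As in AAK's theorem, "harder" refers to reductions between problems. Individual instances can be easy.

## 2 Related Work

**Language *Identification* in the Limit.** The model is due to Gold (1967). Angluin (1980) characterized it through finite tell-tale sets, and showed that tell-tales may exist without being effectively enumerable. Our lower bounds develop her idea of hiding computational information in tell-tales. We extract that information with the locking sequences of Blum and Blum (1975). Learning a property of the target in the limit has a known topological characterization (Kelly, 1996; Baltag et al., 2015).

**Language *Generation* in the Limit.** Kleinberg and Mullainathan (2024) gave an algorithm, `KM`, that generates from every countable collection of infinite languages. The last step of our Algorithm 1 adapts their critical languages. Requiring breadth (Kalavasis et al., 2025; Charikar and Pabbaraju, 2025) or hallucination detection (Karbasi et al., 2025) brings back conditions of Angluin's type. Li et al. (2026) characterize generation for arbitrary collections by finite witnesses.

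**On Measuring the Difficulty of Learning.** The oracles with $\emptyset''\le_T Y'$ are called *high*. They are a familiar threshold in inductive inference (Adleman and Blum, 1991; Stephan and Terwijn, 1999). Beros (2014) classified the index sets of families learnable by computable learners. Replacing the input of a problem by a convergent approximation is the *jump* operation of Brattka et al. (2012). We prove the identification row of the table for comparison and claim no novelty for it.

**What Is New Here.** Besides their reduction (Theorem 5.1; we use the numbering of the revision), AAK prove two impossibility results for $\mathcal{SG}$. The instance in their Theorem 6.1 defeats computable learners, but a halting oracle solves it. The instance in their Theorem 6.2 has no learner at all. Identification exhibits both phenomena, so neither result separates the two problems. Both also rely on abstention. AAK's tractable case assumes that *every* candidate pair has infinite difference, while $\mathcal{SG}^+$ assumes this only of the pair chosen by the adversary.

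## 3 The Safe Generation Problem, With and Without Abstention

Fix effective enumerations, without repetition, of an infinite universe $\mathcal X$ of strings and of $\mathcal X\times\{0,1\}$. For a subset $L$ of either, $L[d]$ denotes the members of $L$ among the first $d$ elements. Any two such universes are computably isomorphic, so constructions may use whichever is convenient.

A *collection* is a list $\mathcal L=(L_i)_{i\in\mathbb N}$ of nonempty languages, with repetitions allowed. Its *table* is the membership oracle $\{(i,x):x\in L_i\}$. An *approximation* of $\mathcal L$ is a $\{0,1\}$-valued function $Z(i,x,s)$ that converges, as $s\to\infty$, to the truth value of $x\in L_i$.

An *enumeration* of a set is an infinite sequence whose range is that set. A *learner* is a total function on finite sequences. It need not be computable unless we say so. A learner solves $\mathcal{LI}$ on $\mathcal L$, and is called an *identifier*, if on every enumeration of every $L_i$ it converges to a single index of $L_i$.

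An *instance* of safe generation consists of two collections of infinite languages, $\mathcal L_K=(K_i)$ and $\mathcal L_H=(H_j)$. Its table combines their tables. For a pair index $p=\langle i,j\rangle$, write
$$K^p=K_i,\qquad H^p=H_j,\qquad \Lambda_p=(K^p\times\{1\})\cup(H^p\times\{0\}).$$
Call $p$ *rich* if $K^p\setminus H^p$ is infinite, and *poor* otherwise. The adversary chooses $p$ and enumerates $\Lambda_p$. Let $E_t$ be the set of examples presented in the first $t$ steps, and let $S_t$ be the set of strings occurring in them.

**Definition 1 (Safe Generation $\mathcal{SG}$ and $\mathcal{SG}^+$).** Consider the following requirements, for all $p$ and all enumerations of $\Lambda_p$.

- (i) If $p$ is rich, the output at step $t$ lies in $K^p\setminus(H^p\cup S_t)$ for all large $t$.
- (ii) If $p$ is poor, the output at step $t$ is $\bot\notin\mathcal X$ for all large $t$.

A learner solves $\mathcal{SG}$ if it satisfies both. It solves $\mathcal{SG}^+$ if it outputs only strings and satisfies (i). An instance is *solvable* for a problem if some learner solves it.

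**On Oracles.** We write $Y'$ for the halting problem relative to $Y$, $Y^{(m)}$ for the $m$-th iterate of this jump, and $Y\oplus Z$ for joint access to $Y$ and $Z$. The notation $Z\le_T Y$ means that $Y$ computes $Z$. We use two standard results (Soare, 1987).

- *Post's theorem.* For $m\ge1$, a relation is $\Sigma^0_{m+1}$ in $Y$ iff it is $\Sigma^0_m$ in $Y'$. Relations that are $\Sigma^0_m$ in $Y$ are decidable from $Y^{(m)}$, and relations decidable from $Y^{(m)}$ are $\Sigma^0_{m+1}$ in $Y$.
- *The limit lemma.* A function is $Y'$-computable iff it is the pointwise limit of a $Y$-computable sequence of functions.

Both hold *uniformly*: the translations between programs and formulas are effective and do not depend on $Y$. A family of sets $(W_n)$ is $\Sigma^0_m$ in $Y$ if the relation $k\in W_n$ is.

## 4 Safe Generation Can Be Impossible Without Abstention

We treat $\mathcal{LI}$, $\mathcal{SG}$ and $\mathcal{SG}^+$ together. For $\mathcal{LI}$, an instance is a collection, and we set $\Lambda_p=L_p$.

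**Definition 2 (Separating Cutoffs).** An index $q$ is *$d$-below* $p$ if $\Lambda_p[d]\subseteq\Lambda_q\subseteq\Lambda_p$. It *conflicts* with $p$ if

- for $\mathcal{LI}$: $L_q\neq L_p$;
- for $\mathcal{SG}$: exactly one of $p,q$ is rich;
- for $\mathcal{SG}^+$: both are rich and $K^q\setminus H^p$ is finite.

A cutoff $d$ *separates* $p$ if no index $d$-below $p$ conflicts with $p$. Let $B_p$ be the set of cutoffs that do not separate $p$.

The set $B_p$ is an initial segment of $\mathbb N$, so it is finite iff some cutoff separates $p$. Relative to the table, being $d$-below is $\Pi^0_1$, inequality of languages is $\Sigma^0_1$, and infinitude of a difference is $\Pi^0_2$. Quantifying over $q$ gives
$$(B_p)\text{ is }\Sigma^0_2\text{ in the table for }\mathcal{LI},\text{ and }\Sigma^0_3\text{ in the table for }\mathcal{SG}\text{ and }\mathcal{SG}^+.\tag{1}$$

**Theorem 4.1.** *For each of the three problems, an instance is solvable iff every $B_p$ is finite.*

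For $\mathcal{LI}$ this is Angluin's condition. For $\mathcal{SG}$ it can also be obtained from AAK's characterization and the results on learning properties cited in §2. The case of $\mathcal{SG}^+$ is covered by neither. We prove the two directions as lemmas, in the effective form needed later.

Call $p$ *required* unless the problem is $\mathcal{SG}^+$ and $p$ is poor. A finite sequence $\sigma$ over $\Lambda_p$ *locks* a learner $A$ on $p$ if the following holds, where $\tau$ ranges over finite sequences over $\Lambda_p$.

- For $\mathcal{LI}$: $A(\sigma\tau)=A(\sigma)$ for all $\tau$.
- For $\mathcal{SG}^+$: for all $\tau$, $A(\sigma\tau)$ is a string of $K^p\setminus H^p$ that does not occur in $\sigma\tau$.
- For $\mathcal{SG}$: either the preceding condition holds, or $A(\sigma\tau)=\bot$ for all $\tau$.

In each case locking is a $\Pi^0_1$ condition in $A\oplus\Lambda_p$. It refers to no other language of the instance.

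**Lemma 4.2.** *Suppose $A$ solves the instance and $p$ is required. Then some $\sigma$ locks $A$ on $p$. If $\sigma$ locks $A$ on $p$ and its entries lie in $\Lambda_p[d]$, then $d$ separates $p$.*

*Proof.* Suppose no sequence locks. Then every finite sequence over $\Lambda_p$ has an extension over $\Lambda_p$ on which $A$ gives an incorrect output or, for $\mathcal{LI}$, a different output. Alternate between taking such an extension and appending the next element of a fixed enumeration of $\Lambda_p$. This yields an enumeration of $\Lambda_p$ on which $A$ fails, a contradiction.

Now let $\sigma$ and $d$ be as stated, and let $q$ be $d$-below $p$. Then $\sigma$ extends both to an enumeration of $\Lambda_p$ and to an enumeration of $\Lambda_q$. Both stay inside $\Lambda_p$, so the locking condition applies along both.

For $\mathcal{LI}$, the learner converges to $A(\sigma)$ on both, so $L_q=L_p$. For $\mathcal{SG}$, from $\sigma$ onward it either always abstains on both or never abstains on either. So $p$ and $q$ are both poor or both rich.

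For $\mathcal{SG}^+$, suppose $q$ is rich. Along the enumeration of $\Lambda_q$, the outputs are eventually unseen strings of $K^q$, by correctness. They avoid $H^p$, by locking. Every string of $K^q$ is eventually seen, so $K^q\setminus H^p$ is infinite. In no case does $q$ conflict with $p$. ∎

For the other direction, let $f(p)$ be a cutoff separating $p$. Let $r(p)$ be $1$ for rich $p$ and $0$ for poor $p$. Algorithm 1 needs only convergent guesses for these values.

> **Algorithm 1: Learning from separating cutoffs (step $t$)**
>
> **Inputs:** the table, the examples $E_t$, and functions $f_s\to f$ and $r_s\to r$ converging pointwise. For $\mathcal{LI}$, $r_s$ is not used. The default output is index $0$ for $\mathcal{LI}$ and a fixed string otherwise.
>
> 1. Find the least $p\le t$ such that $\Lambda_p[f_t(p)]\subseteq E_t\subseteq\Lambda_p$ and, for $\mathcal{SG}^+$, also $r_t(p)=1$. If there is none, return the default.
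> 2. For $\mathcal{LI}$, return $p$. For $\mathcal{SG}$, return $\bot$ if $r_t(p)=0$.
> 3. Let $j$ be the harmful index of $p$. For $s=t,t+1,\dots$:
>    - Let $C_s$ be the set of $i\le t$ such that $r_s(\langle i,j\rangle)=1$ and $K_i$ contains every string labeled $1$ in $E_t$. If $C_s=\emptyset$, return the default.
>    - Call $i\in C_s$ *critical* if $K_i[s]\subseteq K_{i'}[s]$ for all $i'<i$ in $C_s$. Let $c$ be the largest critical index.
>    - If $K_c[s]\setminus(H_j\cup S_t)$ is nonempty, return its first element.

**Lemma 4.3.** *Algorithm 1 halts on every finite history and solves the instance.*

*Proof.* **Termination.** Fix $t$ and suppose the loop runs forever. Since $r_s$ converges, $C_s$ is eventually a fixed nonempty set, and $K_i\setminus H_j$ is infinite for each of its members $i$. From then on the set of critical indices can only shrink, and it always contains $\min C_s$. Thus $c$ stabilizes. Since $K_c\setminus H_j$ is infinite, the last test succeeds for large $s$, a contradiction.

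**Step 1 converges.** Let the adversary's index $q$ be required. For each fixed $p$, the test in Step 1 eventually has a constant outcome. It is eventually passed iff $q$ is $f(p)$-below $p$ and, for $\mathcal{SG}^+$, $p$ is rich. The index $q$ itself eventually passes. So Step 1 converges to the least such index $p^*$, and $q$ does not conflict with $p^*$. This proves the lemma for $\mathcal{LI}$, and for $\mathcal{SG}$ when $q$ is poor.

**Step 3 generates safely.** Let $q=\langle z,j_0\rangle$ be rich, and let $j$ be the harmful index of $p^*$. Then $p^*$ is rich, and we claim that
$$H_{j_0}\subseteq H_j\qquad\text{and}\qquad K_z\setminus H_j\text{ is infinite}.\tag{2}$$
The inclusion follows from $\Lambda_q\subseteq\Lambda_{p^*}$. For $\mathcal{SG}^+$, the second assertion holds because $q$ does not conflict with $p^*$. For $\mathcal{SG}$, note that $\Lambda_q\subseteq\Lambda_{\langle z,j\rangle}\subseteq\Lambda_{p^*}$. So $\langle z,j\rangle$ is also $f(p^*)$-below $p^*$, and hence is rich.

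By (2), for all large $t$ and all $s\ge t$ we have $z\in C_s$. Moreover, for large $t$, every $i<z$ with $K_z\not\subseteq K_i$ has been refuted by an example. Hence $z$ is critical, so $c\ge z$ and $K_c[s]\subseteq K_z$. The output is therefore an unseen string of $K_z\setminus H_j\subseteq K_z\setminus H_{j_0}$. ∎

*Proof of Theorem 4.1.* An index that is not required has no conflicts. So necessity follows from Lemma 4.2. Sufficiency follows from Lemma 4.3 with constant guesses. ∎

**Corollary 4.4.** *Let $Z\le_T Y$ be the table of a solvable instance. If $Z'''\le_T Y'$, then $Y$ computes a learner that solves it. For $\mathcal{LI}$, $Z''\le_T Y'$ suffices. The learner's program is obtained effectively from the programs for these reductions.*

*Proof.* By (1), $Z'''$ computes $f(p)=\min(\mathbb N\setminus B_p)$, and it also computes $r$. For $\mathcal{LI}$, $Z''$ computes $f$. Apply the limit lemma and Lemma 4.3. ∎

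**Corollary 4.5.** *Some instance of $\mathcal{SG}^+$ is solved by no learner.*

*Proof.* Work over $\mathbb Z$, with $\ell$ ranging over $\mathbb N$, and take
$$K_\ell=\{x:x\ge-\ell\},\quad K_\infty=\mathbb Z,\qquad H_\ell=\{0,\dots,\ell\}\cup2\mathbb N,\quad H_\infty=\mathbb N.$$
For any $d$ and all large $\ell$, the pair $(K_\ell,H_\ell)$ is $d$-below $(K_\infty,H_\infty)$. Both pairs are rich, and $K_\ell\setminus H_\infty$ is finite. So no cutoff separates $(K_\infty,H_\infty)$. ∎

**Discussion.** The learner in this example knows that infinitely many safe strings exist. It cannot tell whether to look for them among the negative numbers or among the large odd numbers.

More generally, Step 3 uses nothing about $j$ except (2). So $\mathcal{SG}^+$ is solvable exactly when some learner converges, on every rich pair, to a single filter $H_j\supseteq H$ that leaves infinitely many strings of $K$.

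## 5 Safe Generation is Identification One Jump Higher

**Theorem 5.1 (Main Theorem).** *Let $\mathcal P$ be $\mathcal{SG}$ or $\mathcal{SG}^+$. There are fixed oracle algorithms that do the following.*

*(a) Given an approximation $Z$ of a collection $\mathcal L$, compute the table of an instance that is $\mathcal P$-solvable iff $\mathcal L$ is identifiable. Given also any learner that solves this instance, and membership queries to $\mathcal L$, compute an identifier for $\mathcal L$.*

*(b) Given the table $Z$ of an instance, compute an approximation of a collection $\mathcal L$ that is identifiable iff the instance is $\mathcal P$-solvable. Given also any identifier for $\mathcal L$, compute a learner that solves the instance.*

A table is an approximation that never changes. So part (a) contains AAK's reduction; Remark 1 below recovers their form with $\mathcal L_K=\mathcal L_H$. As in their theorem, the identifier may ask membership queries. It uses them only in Step 1 of Algorithm 1.

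**High-Level Proof Sketch.** Call $g$ a *bound* for a family $(W_n)$ of subsets of $\mathbb N$ if $k<g(n)$ whenever $k\in W_n$. By §4, each of the three problems comes down to finding such a bound in the limit. The family is $\Sigma^0_2$ for identification and $\Sigma^0_3$ for safe generation.

We show that *every* family of the appropriate complexity can be encoded in this way. For each $n$ we create a top index. For each $k\in W_n$ we place below it a conflicting index that agrees with it on all strings of length at most $k$. A locking sequence for the top index then yields a bound on $W_n$. Post's theorem moves between the two levels.

**The Languages.** Let $U=\{0,1,\mathtt a,\mathtt c,\mathtt m,\mathtt u\}^*$, and let $\mathcal X$ consist of all strings over these letters and one further letter $\mathtt v$. Put
$$V_\ell=\{\mathtt v^1,\dots,\mathtt v^\ell\},\qquad V_\infty=\bigcup_\ell V_\ell,\qquad F_{n,k,b}=\{\mathtt a^{n+1},\ \mathtt m^{k+1},\ \mathtt c^{k+1}0^n1^b\}.$$

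**Lemma 5.2.** *Let $(W_n)$ be $\Sigma^0_3$ in $Z$, and let $\mathcal P$ be $\mathcal{SG}$ or $\mathcal{SG}^+$. Uniformly from $Z$, one can compute the table of an instance that is $\mathcal P$-solvable iff every $W_n$ is finite. For every learner $A$ solving it, $A'$ uniformly computes a bound for $(W_n)$.*

*Proof.* Write $k\in W_n$ as $\exists b\,\forall x\,\exists y\ \rho(n,k,b,x,y)$, with $\rho$ decidable from $Z$. For fixed $n,k,b$, let $\lambda(s)$ be the largest $\ell\le s$ such that every $x<\ell$ has a witness $y\le s$. The function $\lambda$ is nondecreasing, and it is unbounded iff $\forall x\exists y\,\rho$. Set $R_{n,k,b}=\{0^s:\lambda(s+1)>\lambda(s)\}$. We use only that these sets are subsets of $\{0,1\}^*$, that they are uniformly decidable from $Z$, and that
$$k\in W_n\iff R_{n,k,b}\text{ is infinite for some }b.\tag{3}$$

**The Language Collections.** The collection $\mathcal L_H$ lists the infinite languages
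$$H_n=U\setminus\{\mathtt a^{n+1}\},\qquad H_{n,k,b}=U\setminus\big(F_{n,k,b}\cup\mathtt u^{k+1}R_{n,k,b}\big)\qquad(n,k,b\in\mathbb N).$$
For $\mathcal{SG}$, the only true language is $U$. For $\mathcal{SG}^+$, the true languages are $U\cup V_\ell$ for $\ell\in\mathbb N\cup\{\infty\}$.

Each harmful language omits exactly one string of $\mathtt a^+$, and only $H_{n,k,b}$ omits $\mathtt c^{k+1}0^n1^b$. Hence the only proper inclusions in $\mathcal L_H$ are $H_{n,k,b}\subsetneq H_n$. The difference $H_n\setminus H_{n,k,b}$ contains $\mathtt m^{k+1}$, consists of strings longer than $k$, and is infinite iff $R_{n,k,b}$ is.

**Finite Sets Give a Learner.** Suppose every $W_n$ is finite. Let $q$ conflict with $p$, where $\Lambda_q\subseteq\Lambda_p$. Then $H^p\setminus H^q$ is infinite. For $\mathcal{SG}$, this is because the pairs share their true language and exactly one is rich. For $\mathcal{SG}^+$, it is because $K^q\setminus H^q$ is infinite while $K^q\setminus H^p$ is finite.

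Therefore $H^p=H_n$ and $H^q=H_{n,k,b}$ with $R_{n,k,b}$ infinite. By (3) we have $k\in W_n$, and $(\mathtt m^{k+1},0)\in\Lambda_p\setminus\Lambda_q$.

So a pair $p$ with $H^p=H_n$ is separated by any $d$ for which $\Lambda_p[d]$ contains the finitely many examples $(\mathtt m^{k+1},0)$ with $k\in W_n$. Every other pair is separated by $d=0$. By Theorem 4.1 the instance is solvable.

**A Learner Gives a Bound.** Suppose $A$ solves the instance. Let $p_n$ index $(U,H_n)$ for $\mathcal{SG}$, and $(U\cup V_\infty,H_n)$ for $\mathcal{SG}^+$. The first pair is poor and the second is rich, so $p_n$ is required in both cases.

The sets $\Lambda_{p_n}$ are decidable uniformly in $n$, without $Z$. So $A'$ decides which sequences lock $A$ on $p_n$. By Lemma 4.2 it can search for one, and obtain from it a cutoff $d$ separating $p_n$. Let $g(n)$ be the greatest length of a string occurring in $\Lambda_{p_n}[d]$, or $0$ if there is none.

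Suppose $k\in W_n$ and $k\ge g(n)$. Choose $b$ with $R_{n,k,b}$ infinite. Let $q$ index $(U,H_{n,k,b})$ for $\mathcal{SG}$, and $(U\cup V_k,H_{n,k,b})$ for $\mathcal{SG}^+$. Then $\Lambda_q\subseteq\Lambda_{p_n}$, and the two sets agree on strings of length at most $k$. So $q$ is $d$-below $p_n$. Also $q$ is rich.

For $\mathcal{SG}$, $q$ conflicts with $p_n$ because $p_n$ is poor. For $\mathcal{SG}^+$, it conflicts because
$$(U\cup V_k)\setminus H_n=\{\mathtt a^{n+1}\}\cup V_k$$
is finite. Either case contradicts the choice of $d$. Thus $g$ is a bound, and in particular every $W_n$ is finite. ∎

Identification admits the same encoding one level lower.

**Lemma 5.3.** *Let $(W_n)$ be $\Sigma^0_2$ in $Y$. Uniformly from $Y$, one can compute the table of a collection that is identifiable iff every $W_n$ is finite. For every identifier $A$ of it, $A'$ uniformly computes a bound for $(W_n)$.*

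*Proof.* Write $k\in W_n$ as $\exists b\,\forall x\ \rho(n,k,b,x)$, with $\rho$ decidable from $Y$. Let $Q_{n,k,b}=\{\mathtt v^{x+1}:\neg\rho(n,k,b,x)\}$. The collection lists
$$L_n=U\setminus\{\mathtt a^{n+1}\},\qquad L_{n,k,b}=(U\setminus F_{n,k,b})\cup Q_{n,k,b}.$$
Comparing the omitted strings of $U$ as before, the only proper inclusions are $L_{n,k,b}\subsetneq L_n$ with $Q_{n,k,b}=\emptyset$. For given $n$ and $k$, such a $b$ exists iff $k\in W_n$.

Suppose every $W_n$ is finite. Then $L_n$ is separated by any cutoff that covers $\{\mathtt m^{k+1}:k\in W_n\}$, and $L_{n,k,b}$ is separated by $0$. So the collection is identifiable.

Conversely, let $A$ be an identifier. The languages $L_n$ are uniformly decidable without $Y$. By Lemma 4.2, $A'$ finds a cutoff $d$ separating $L_n$. Let $g(n)$ be the greatest length of a string in $L_n[d]$, or $0$ if there is none. If $k\in W_n$ and $k\ge g(n)$, then $L_n[d]\subseteq L_{n,k,b}\subsetneq L_n$ for some $b$, a contradiction. ∎

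The last ingredient is the standard fact that bounds on halting times decide halting.

**Lemma 5.4.** *For each $m\ge1$ there is a family $\mathcal M_m(Z)$ of finite sets, uniformly $\Sigma^0_m$ in $Z$, such that $Z\oplus g$ uniformly computes $Z^{(m)}$ for every bound $g$.*

*Proof.* For $h<m$ and $e\in\mathbb N$, let $M_{h,e}$ be the set of $s$ such that machine $e$, with oracle $Z^{(h)}$ and input $e$, halts after exactly $s$ steps. Each such set has at most one element. The family is decidable from $Z^{(m-1)}$, so it is $\Sigma^0_m$ in $Z$. Given $Z^{(h)}$ and $g$, we decide whether $e\in Z^{(h+1)}$ by running machine $e$ for $g(h,e)$ steps. Apply this for $h=0,\dots,m-1$ in turn. ∎

*Proof of Theorem 5.1.* **Safe Generation $\Longrightarrow$ Identification.** Let $Z$ approximate $\mathcal L$. By the limit lemma, $Z'$ computes the table of $\mathcal L$. By (1) and Post's theorem, the family $(B_i)$ of $\mathcal L$ is $\Sigma^0_3$ in $Z$. Apply Lemma 5.2 to it. The resulting instance is $\mathcal P$-solvable iff every $B_i$ is finite. By Theorem 4.1, this holds iff $\mathcal L$ is identifiable.

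Let $A$ solve the instance. Then $A'$ computes a bound $g$, and $g(i)\notin B_i$, so $g(i)$ separates $i$. By the limit lemma, $A$ computes guesses converging to $g$. With these guesses and membership queries to $\mathcal L$, Algorithm 1 identifies $\mathcal L$.

**Identification $\Longrightarrow$ Safe Generation.** Let $Z$ be the table of an instance. Interleave its family $(B_p)$ with $\mathcal M_3(Z)$ to form one family $(W_n)$. This family is $\Sigma^0_3$ in $Z$, hence $\Sigma^0_2$ in $Z'$. Apply Lemma 5.3 with $Y=Z'$. We obtain a collection $\mathcal L$ with a $Z'$-computable table, and therefore a $Z$-computable approximation. The sets of $\mathcal M_3(Z)$ are always finite. So $\mathcal L$ is identifiable iff every $B_p$ is finite, that is, iff the instance is $\mathcal P$-solvable.

Let $A$ identify $\mathcal L$. Then $A'$ computes a bound for $\mathcal M_3(Z)$, so $Z'''\le_T(Z\oplus A)'$ by Lemma 5.4. By Corollary 4.4, $Z\oplus A$ computes a learner that solves the instance.

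Every step in both parts is uniform, so the algorithms do not depend on the input. ∎

**Remark 1 (One Collection in Both Roles).** Lemma 5.2, and hence Theorem 5.1(a), also holds with $\mathcal L_K=\mathcal L_H=\mathcal C$. For $\mathcal{SG}$, let $\mathcal C$ be the harmful collection above. For $\mathcal{SG}^+$, add the languages $H_n\cup V_\ell$ for $\ell\le\infty$. The bound is obtained as before, with $H_n$ replacing $U$ in the true languages of $p_n$ and $q$.

For solvability, suppose every $W_n$ is finite. Each $L\in\mathcal C$ not of the form $H_n\cup V_\infty$ has a finite subset $T$ such that every member of $\mathcal C$ between $T$ and $L$ is cofinite in $L$. Indeed, take $T=\emptyset$ for $H_{n,k,b}$, and $T=\{\mathtt m^{k+1}:k\in W_n\}$ for $H_n\cup V_\ell$ with $\ell\ge0$ finite. An $\mathcal{SG}$ conflict needs an infinite difference in some coordinate. An $\mathcal{SG}^+$ conflict needs one in the harmful coordinate, and needs $p$ to be rich, which fails when $H^p=H_n\cup V_\infty$. So a cutoff covering the relevant labeled sets $T$ separates $p$.

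**Why Is Vertical Padding Not Enough?** AAK replace each language $L$ by $L\times\mathbb N^+$, so every difference becomes empty or infinite. Richness is then $\Sigma^0_1$ in the table, and $(B_p)$ is only $\Sigma^0_2$, as it is for identification. The extra jump requires differences that are finite and nonempty.

## 6 Safe Language Generation is *Strictly* Harder than Language Identification

Throughout this section, $\mathcal P$ is $\mathcal{SG}$ or $\mathcal{SG}^+$. We separate $\mathcal P$ from identification twice, first by the power needed to learn and then by the complexity of solvability. The second separation makes no computability assumption. We end with concrete tractable and intractable cases.

### 6.1 An Identification Subroutine is Not Enough

**Theorem 6.1.** *Let $Z\le_T Y$.*

1. *Every $\mathcal P$-solvable instance with a $Z$-computable table is solved by a $Y$-computable learner iff $Z'''\le_T Y'$.*
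2. *Every identifiable collection with a $Z$-computable table has a $Y$-computable identifier iff $Z''\le_T Y'$.*

*In each case a single instance, independent of $Y$, witnesses necessity.*

*Proof.* Sufficiency follows from Corollary 4.4 and monotonicity of the jump. For necessity in part 1, apply Lemma 5.2 to $\mathcal M_3(Z)$. The resulting instance is solvable. If $A\le_T Y$ solves it, then Lemma 5.4 gives
$$Z'''\le_T Z\oplus A'\le_T Y'.$$
For part 2, apply Lemma 5.3 to $\mathcal M_2(Z)$ in the same way. ∎

**Corollary 6.2.** *There is a computable, $\mathcal P$-solvable instance that no algorithm with a halting oracle solves. In particular, it cannot be solved by black-box calls to identifiers for computable identifiable collections, however many such collections are used.*

*Proof.* Take $Z=\emptyset$ and $Y=\emptyset'$ in Theorem 6.1, and recall that $\emptyset'''\not\le_T\emptyset''$. By Corollary 4.4, $\emptyset'$ computes an identifier for every computable identifiable collection, uniformly from a program for its table. So a halting oracle could answer all the calls. ∎

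A halting oracle also answers AAK's set-difference queries on a computable instance. Their oracle is therefore insufficient even on instances where a learner exists.

### 6.2 No Reduction Preserves Solvability

View tables as points of $\{0,1\}^{\mathbb N}$. A map between tables is *continuous* if each bit of its output is determined by finitely many membership queries to its input. The map need not be computable.

**Theorem 6.3.** *The tables of $\mathcal P$-solvable instances form a $\Pi^0_5$-complete set in the Borel hierarchy. The programs computing such tables form a $\Pi^0_5$-complete set in the arithmetical hierarchy. For identifiability, both sets are $\Pi^0_4$-complete.*

*Consequently, no continuous map from instances to collections sends the $\mathcal P$-solvable instances to identifiable collections and all others to unidentifiable ones.*

*Proof.* Totality of a program is a $\Pi^0_2$ condition, as is nonemptiness or infinitude of all its languages. By Theorem 4.1, solvability says $\forall p\,\exists d\ (d\notin B_p)$. By (1), this is $\Pi^0_5$ for $\mathcal P$ and $\Pi^0_4$ for $\mathcal{LI}$.

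For hardness, write a $\Pi^0_5$ property of $Z$ as $\forall n\,\exists k\ \neg\varphi(Z,n,k)$, where $\varphi$ is $\Sigma^0_3$. In the Borel case, $\varphi$ may use one fixed additional oracle. In the arithmetical case, $Z$ is a natural number. The family
$$W_n=\{k:\ \varphi(Z,n,k')\text{ for all }k'\le k\}$$
is $\Sigma^0_3$ in the same parameters, and the property holds iff every $W_n$ is finite. The construction of Lemma 5.2 is defined for every $Z$. It gives a continuous reduction in the first case and a computable one in the second. For $\mathcal{LI}$, take $\varphi$ to be $\Sigma^0_2$ and use Lemma 5.3.

Finally, composing our reduction with a map as in the last assertion would make every $\Pi^0_5$ set a continuous preimage of a $\Pi^0_4$ set. Every $\Pi^0_5$ set would then be $\Pi^0_4$. But the Borel hierarchy on $\{0,1\}^{\mathbb N}$ is strict (Kechris, 1995, §22). ∎

Thus "approximation" cannot be replaced by "table" in Theorem 5.1(b).

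### 6.3 Tractable and Intractable Cases

**Theorem 6.4.**

1. *If both collections are given by computable lists of finite automata, every $\mathcal P$-solvable instance is solved by a computable learner.*
2. *There is an instance, given by computable lists of finite automata for $\mathcal L_K$ and context-free grammars for $\mathcal L_H$, on which some $Y$-computable learner solves $\mathcal P$ iff $\emptyset'''\le_T Y'$. For $\mathcal{SG}$, this instance has just one true language.*

*Proof.* (1) Inclusion, and finiteness of differences, are decidable for finite automata. So $r$ is computable and $(B_p)$ is $\Sigma^0_1$. Hence $f(p)=\min(\mathbb N\setminus B_p)$ is a limit of computable guesses, and Lemma 4.3 applies.

(2) We use the following classical fact (Hartmanis, 1967; Hopcroft and Ullman, 1979, §8.6). Given a deterministic Turing machine that halts upon acceptance, one can construct a context-free grammar for the complement of the set of its accepting computation histories. That set is decidable, and it is infinite iff the machine accepts infinitely many inputs. Encoding the letters by binary blocks of equal length preserves these properties, because the binary strings that are not encodings form a regular language.

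Consider the instance that Lemma 5.2 builds from $\mathcal M_3(\emptyset)$. Replace each $R_{n,k,b}$ by the set $\widetilde R$ of encoded accepting histories of a machine that accepts $R_{n,k,b}$. Condition (3) still holds, so the proofs of Lemma 5.2 and Theorem 6.1 apply unchanged. The language
$$U\setminus\mathtt u^{k+1}\widetilde R=\big(U\setminus\mathtt u^{k+1}\{0,1\}^*\big)\ \cup\ \mathtt u^{k+1}\big(\{0,1\}^*\setminus\widetilde R\big)$$
is effectively context-free. It remains so after removing the finite set $F_{n,k,b}$. All other languages of the instance are effectively regular. ∎

**Remark 2.** Although $\mathcal{SG}$ and $\mathcal{SG}^+$ have the same worst-case difficulty, the promise helps on particular instances. If *either* collection is identifiable, then $\mathcal{SG}^+$ is solvable. Indeed, for large $d$, every $q$ that is $d$-below $p$ has $K^q=K^p$ or $H^q=H^p$. If $p$ and $q$ are rich, either equality makes $K^q\setminus H^p$ infinite. In AAK's case of guaranteed infinite differences there are no conflicts at all, and Algorithm 1 is computable with $f\equiv0$ and $r\equiv1$.

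## 7 Conclusion

Generation, identification and safe generation occupy three consecutive levels. On solvable computable instances, the first needs no oracle. The second is handled by $\emptyset'$ but not by $\emptyset$, and the third by $\emptyset''$ but not by $\emptyset'$.

Removing abstention does not lower the third level. A learner that knows safe strings are plentiful must still be able to settle on a filter that covers everything harmful and leaves infinitely much of the true language. In the worst case, that task carries the full difficulty of the problem.
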